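# Dynamic Time Lag Regression: The Computational Price of Not Knowing When

Claude

*Autonomous unpublished manuscript*

## Abstract

In *Dynamic Time Lag Regression* (DTLR), each cause determines both the size of its effect and the lag after which the effect appears, and the lags are never observed. This paper determines how much data the missing lags cost in a linear setting. Size and lag are linear in $D$ features, and lags lie in $[0,L]$. Causes are bounded, i.i.d., and null at least half of the time. Effects add up and are observed in Gaussian noise of variance $\sigma^2\ge1$.

With unlimited computation, a record of length $\tilde O(\sigma^2D)+L$ suffices. A polynomial-time algorithm is given that succeeds from length $\tilde O(\sigma^2DL)$, for every such cause distribution. The main result is that the extra factor $L$ is essentially unavoidable under the Learning With Errors assumption. For every $\delta\in(0,1)$, with $D^\delta\le L\le D$ and $\sigma^2=D^\delta$, there is an explicit cause distribution on which no polynomial-time learner with a record of length $D^{1-\delta}L$ predicts the size, the lag or the effect series of new causes noticeably better than a constant.

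## 1 Introduction

Many systems respond to an input after a delay that depends on the input. The solar wind is a standard example: the state of the Sun fixes both the speed of the wind and the time it takes to reach the Earth. Chandorkar et al. (2020) formalized the resulting learning problem as DTLR. A cause $\mathbf x_t$ produces an effect $f(\mathbf x_t)$ at time $t+g(\mathbf x_t)$. Later causes may overtake earlier ones, and both $f$ (*what*) and $g$ (*when*) must be learned without any matched pair.

One of their arguments for modelling the lag explicitly is economy. A regression on the whole window of candidate causes has about $DL$ inputs, whereas $f$ and $g$ have $D$ inputs each. Their analysis concerns the optimal predictor within their mixture model and the local stability of its likelihood equations. It does not say whether $f$ and $g$ can be found efficiently, or whether the economy carries over to the amount of data.

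Both questions are answered here for linear $f$ and $g$, with intermittent i.i.d. causes and additive effects. For $L\le D$ and fixed accuracy, the record lengths are as follows, where $\tilde O$ hides logarithmic factors.

| Lags | Computation | Record length | Result |
|---|---|---|---|
| observed | polynomial | $\tilde O(\sigma^2D)$ suffices | Theorem 3.1 |
| hidden | unlimited | $\tilde O(\sigma^2D)$ suffices | Theorem 3.1 |
| hidden | polynomial | $\tilde O(\sigma^2DL)$ suffices | Theorem 3.2 |
| hidden | polynomial | $D^{1-\delta}L$ does not suffice | Theorem 3.3 |

The last line concerns one explicit cause distribution, with $\sigma^2=D^\delta\le L$ and $\delta>0$ arbitrarily small. It assumes the hardness of Learning With Errors (LWE), which follows from the worst-case hardness of lattice problems. Hiding the lags therefore costs a factor $L$ in the worst case, up to $D^{O(\delta)}$, and this cost is computational. The lower bound puts no restriction on the form of the predictor. It covers mixture models, recurrent networks and attention models alike, provided that training and evaluation take polynomial time.

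**Related work.** Missing correspondences have mostly been studied in shuffled linear regression. Known results include worst-case NP-hardness (Pananjady et al., 2016), a lattice algorithm for noiseless data (Hsu et al., 2017), and lower bounds against low-degree tests (Li, 2025). There the matching is an arbitrary or random permutation. In DTLR it is a function of the input, and this function has to be learned.

Gaps between statistical and computational sample sizes were first proved for classes built for the purpose (Decatur et al., 2000), and such gaps have recently been based on NP-hardness (Blanc et al., 2025). For natural problems, they usually rest on average-case conjectures about planted cliques or random formulas (Berthet and Rigollet, 2013; Daniely et al., 2013; Brennan and Bresler, 2020).

The closest phenomenon arises in noiseless regression with a fraction $\alpha$ of clean labels. There $D/\alpha$ samples suffice, and standard efficient methods use about $D/\alpha^2$. Diakonikolas et al. (2025) prove a lower bound of order $\sqrt D/\alpha^2$, up to logarithms, for statistical query algorithms and Gaussian inputs. DTLR is analogous, since about one candidate cause-effect pair in $L$ is genuine. The bound proved here uses a non-Gaussian input. It is nearly tight in both parameters and holds against all polynomial-time algorithms.

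Passing from LWE to real-valued learning problems through linear forms known modulo one is an idea of Bruna et al. (2021) and Gupte et al. (2022). Diakonikolas et al. (2022) combine it with rejection sampling. Those reductions exclude every polynomial sample size. The present one must stop working near length $DL$, where the problem becomes easy. It does so by creating false echoes of each effect, which remain statistically invisible almost up to that length.

**Organization of the paper.** Section 2 defines the model and section 3 states the results. Section 4 presents the algorithm and section 5 the hard problem. Section 6 discusses the limits of the analysis. All proofs are in the appendices.

## 2 Linear Dynamic Time Lag Regression

### 2.1 Position of the problem

The causes $\mathbf x_t\in\mathbb R^D$, $t\in\mathbb Z$, are i.i.d. with unknown law $\mu$. They may be the output of any fixed feature extractor. The size and the lag are

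$$f(\mathbf x)=\langle \mathbf v,\mathbf x\rangle\in[-1,1],\qquad g(\mathbf x)=\langle \mathbf w,\mathbf x\rangle\in[0,L],$$

where $L\ge1$ is an integer and the inclusions hold $\mu$-almost surely.

An effect that falls between two sampling times is shared between them linearly. For $\gamma\in\mathbb R$, define the *pulse* $\Lambda_\gamma(i)=\max\{0,1-|i-\gamma|\}$, $i\in\mathbb Z$. It satisfies

$$\sum_i\Lambda_\gamma(i)=1,\qquad \sum_i i\,\Lambda_\gamma(i)=\gamma. \tag{1}$$

The *response* to $\mathbf x$ is the sequence $u(\mathbf x)=f(\mathbf x)\Lambda_{g(\mathbf x)}$, supported on $\{0,\dots,L\}$. The effect series is

$$y_s=\bar y_s+\sigma\xi_s,\qquad \bar y_s=\sum_{i=0}^L u_i(\mathbf x_{s-i}), \tag{2}$$

where the $\xi_s$ are independent standard Gaussians, independent of the causes. When lags are integers and only the cause $\mathbf x_t$ acts at time $t+g(\mathbf x_t)$, this gives the DTLR relation $\bar y_{t+g(\mathbf x_t)}=f(\mathbf x_t)$. Simultaneous effects add up, and overtaking is unrestricted.

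A *record of length $n$* consists of $y_1,\dots,y_n$ and $\mathbf x_{1-L},\dots,\mathbf x_n$.

**Assumption.** The Euclidean norms of $\mathbf x_t$, $\mathbf v$ and $\mathbf w$ are at most a known $R\ge3$. The noise level $\sigma\ge1$ is known; a learner can always add noise to reach this range. The cause is intermittent: $\mu(\{0\})\ge1/2$.

Some condition of the last kind is needed, since with constant $f$ and $g$ the lag leaves no trace in the data.

### 2.2 Learning criterion

A candidate pair $(\hat{\mathbf v},\hat{\mathbf w})$ defines $\hat f$ and $\hat g$ by clipping the two linear forms to $[-1,1]$ and $[0,L]$. Its error is

$$\mathcal E(\hat{\mathbf v},\hat{\mathbf w})=\mathbb E_{\mathbf x\sim\mu}\Big[(\hat f-f)^2+f^2\min\{1,(\hat g-g)^2\}\Big].$$

A small error requires most sizeable effects to be located within a fraction of one time step, however large $L$ is. This criterion is equivalent to forecasting accuracy. Throughout, $c$ and $C$ denote positive absolute constants.

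**Proposition 2.1.** *Let $\hat y_s$ be defined as $\bar y_s$ in Eq. (2), with $(\hat f,\hat g)$ in place of $(f,g)$. Then $c\,\mathcal E\le\mathbb E(\hat y_s-\bar y_s)^2\le C\,\mathcal E$.*

*Proof.* See Appendix A.1. ∎

## 3 Theoretical Analysis

The three theorems are stated in the model of section 2, with $\varepsilon\in(0,1)$.

### 3.1 Learning with unlimited computation

The first result follows from a standard covering argument and serves as the benchmark.

**Theorem 3.1.** *Suppose $n\ge L$ and $n\ge C\sigma^2D\,\varepsilon^{-3}\log(nR)$. With probability at least $0.99$, one has $\mathcal E\le\varepsilon$ for every pair of vectors of norm at most $R$ whose residual sum of squares on the record exceeds that of $(\mathbf v,\mathbf w)$ by at most $1$. If the lags of the recorded causes are revealed, such a pair can be computed in polynomial time.*

*Proof.* See Appendix A.2. ∎

In particular, least squares needs no lag labels.

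### 3.2 Learning in polynomial time

**Theorem 3.2.** *Suppose $n\ge C\sigma^2DL\,\varepsilon^{-3}\log^5(nR)$. Algorithm 1 uses a number of arithmetic operations polynomial in $n$, and with probability at least $0.99$ it returns a pair with $\mathcal E\le\varepsilon$.*

*Proof.* See Appendix B. ∎

The algorithm needs no initial guess, no knowledge of $\mu$, and no condition on the covariance of the features.

### 3.3 The factor $L$ is unavoidable

**Assumption (LWE).** For every integer $r\ge3$, there are polynomially bounded moduli $q=q(k)\ge k^r$ and noise laws on the integers of $[-k^2,k^2]$ with the following property. Let $\boldsymbol\beta$ be uniform in $\{\pm1\}^k$. Consider polynomially many independent samples $(\mathbf a,\langle\boldsymbol\beta,\mathbf a\rangle+e\bmod q)$, where $\mathbf a$ is uniform in $\mathbb Z_q^k$ and $e$ is drawn from the noise law. Polynomial-size circuits distinguish these from uniform samples only with advantage $k^{-\omega(1)}$.

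This is LWE with binary secrets and polynomial modulus. It holds unless polynomial-size quantum circuits can approximate the length of the shortest vector of every lattice within a polynomial factor, in infinitely many dimensions (Regev, 2009; Brakerski et al., 2013; Micciancio, 2018).

A *predictor* is any randomized polynomial-time algorithm that receives a record and a query, and returns a number. It may know $\mu$.

**Theorem 3.3.** *Assume LWE. Fix $\delta\in(0,1)$, and let $D\to\infty$ with*

$$D^\delta\le L\le D,\qquad \sigma^2=D^\delta,\qquad n\le D^{1-\delta}L .$$

*Consider the random problem of section 5, which satisfies the assumptions of section 2 with $R=D^2$. Let $\mathbf x^*$ be a new cause, conditioned to be nonzero. For all predictors $\hat f$, $\hat g$ and $F$:*

1. *(What)* $\ \mathbb E\big(\hat f(\mathbf x^*)-f(\mathbf x^*)\big)^2\ge(1-o(1))\,\mathbb Ef(\mathbf x^*)^2$.
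2. *(When)* $\ \mathbb E\big(\hat g(\mathbf x^*)-g(\mathbf x^*)\big)^2\ge(1-o(1))\,\mathbb E\big(g(\mathbf x^*)-L/2\big)^2$.
3. *(Forecast) If the query of $F$ is a window of $L+1$ new causes, and $\bar y$ is the noise-free effect at the end of this window, then* $\ \mathbb E(F-\bar y)^2\ge(1-o(1))\,\mathbb E\bar y^2$.

*The expectations include the draw of $(\mathbf v,\mathbf w)$ and of the record.*

*Proof.* See Appendix C. ∎

The three right-hand sides are, asymptotically, the errors of the constant predictions $0$, $L/2$ and $0$. To compare the theorems, take $L=\lceil D^a\rceil$ with $2\delta<a\le1$, and ignore logarithms. Least squares solves the problem at length $D^{1+\delta}$. Polynomial-time learners do no better than a constant up to length $D^{1+a-\delta}$. Algorithm 1 solves the problem at length $D^{1+a+\delta}$.

Appendix C.4 gives two variants concerning the noise. The first reaches $\sigma=1$ under a less standard, sparse-secret form of LWE. The second keeps the standard assumption and allows several causes per time step, so that measurement noise can be a vanishing share of the variance of $y$.

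## 4 The Shrinking-Window Algorithm

By Eq. (1), the sum of a response over a window containing it equals $f$, and its first moment about a guess $\gamma$ equals $f\cdot(g-\gamma)$. Regressing these moments on the cause corrects the current lag model. A better lag model then allows a narrower window, which admits less noise. Coarse-to-fine refinement is classical in image registration (Lucas and Kanade, 1981). Two further steps make it valid for an arbitrary $\mu$.

First, two independent stretches of the record are subtracted, so that interference between causes has mean zero. Second, causes of high leverage are discarded, as in Blum et al. (1998) and Dunagan and Vempala (2004). This will ensure that the window of *every* retained cause contains its effect in every round.

**Parameters.** With $C_0$ the constant of Lemma B.1, set

$$\tau=\frac{\sqrt\varepsilon}{10},\qquad Q=C_0\sigma\log^{3/2}(nR),\qquad \kappa=\frac{\tau^4}{10^4Q^2(L+1)},$$

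$$K=\Big\lceil\log_{4/3}\frac{2n^2}{\tau}\Big\rceil,\qquad r_k=\tau\,(4/3)^{K-k},\qquad m=\Big\lfloor\frac n{2K+2}\Big\rfloor-2L .$$

**Batches.** Cut out $2K+2$ disjoint stretches of length $m+2L$, and relabel the times of each as $1-L,\dots,m+L$. Pair the stretches into batches $0,\dots,K$.

In a batch with stretches $(\mathbf x,y)$ and $(\mathbf x',y')$, put $Y_s=y_s-y'_s$ for $1\le s\le m+L$. For $1\le t\le m$, if exactly one of $\mathbf x_t,\mathbf x'_t$ is nonzero, call it $\mathbf X_t$, and set $\eta_t=1$ if it is the first and $\eta_t=-1$ if it is the second. Otherwise set $\mathbf X_t=0$, in which case $\eta_t$ is not used.

Let $T_k$ be the set of these $m$ indices in batch $k$, with indices of different batches treated as distinct. Let $T=T_1\cup\dots\cup T_K$.

**Algorithm 1.**

1. *Size.* Set $M_0=R^{-2}I+\sum_{t\in T_0}\mathbf X_t\mathbf X_t^\top$ and
$$\hat{\mathbf v}=M_0^{-1}\sum_{t\in T_0}\eta_t\mathbf X_t\sum_{i=0}^LY_{t+i}.$$
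For $t\in T$, write $\hat f_t=\langle\hat{\mathbf v},\mathbf X_t\rangle$.

2. *Selection.* Start from $G=\{t\in T:\ \mathbf X_t^\top M_0^{-1}\mathbf X_t\le\kappa,\ |\hat f_t|\ge4\tau\}$, and let
$$M=R^{-2}I+\frac1K\sum_{t\in G}\mathbf X_t\mathbf X_t^\top .$$
While some $t\in G$ has $\mathbf X_t^\top M^{-1}\mathbf X_t>\kappa$, remove it and update $M$.

3. *Lag.* Start from $\mathbf w_0=0$. For $k=1,\dots,K$, set $\gamma_t=\langle\mathbf w_{k-1},\mathbf X_t\rangle$ and $W_t=\{i\in\{0,\dots,L\}:|i-\gamma_t|\le r_{k-1}+1\}$, and compute
$$\mathbf p_k=\sum_{t\in G\cap T_k}\frac{\eta_t\mathbf X_t}{\hat f_t}\sum_{i\in W_t}(i-\gamma_t)Y_{t+i},\qquad \mathbf w_k=\mathbf w_{k-1}+M^{-1}\big(\mathbf p_k-R^{-2}\mathbf w_{k-1}\big).$$

**Result:** the pair $(\hat{\mathbf v},\mathbf w_K)$.

## 5 The Hard Problem

Set

$$d=\lceil D^{\delta/8}\rceil,\qquad B=\lfloor D/(d+1)\rfloor,\qquad P=L/d .$$

The features are grouped into $B$ blocks of size $d+1$, and leftover features are zero. A cause is null with probability $1/2$. Otherwise a uniformly chosen block $j$ holds $(1,\mathbf z)$, with $\mathbf z$ uniform in $[-\frac12,\frac12)^d$, and the other blocks are zero. One may think of $B$ source regions, at most one of which is active at a time.

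Each block has independent uniform parameters $\theta_j\in\{\pm1\}$ and $\boldsymbol\beta_j\in\{\pm1\}^d$. For a cause in block $j$,

$$f(\mathbf x)=\theta_j,\qquad g(\mathbf x)=\frac L2+P\langle\boldsymbol\beta_j,\mathbf z\rangle\in[0,L].$$

Both maps are linear in $\mathbf x$, and the problem involves no modular arithmetic.

**Idea of the reduction.** A rescaled LWE sample gives the lag of a cause modulo a period close to $P$. This leaves a comb of $2d+1$ possible arrival times, and the reduction puts a pulse at all of them. One pulse is the true effect and the others are false echoes.

With a fixed period, the echoes would be easy to see for someone who knows $\boldsymbol\beta_j$. The reduction therefore draws a new period for each cause, in a way that leaves no trace in the cause. The echoes are then spread over about $L$ positions, up to powers of $d$. They cannot be detected, even given $\boldsymbol\beta_j$, until about $L$ causes of block $j$ have been seen. A record of length $D^{1-\delta}L$ contains fewer.

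## 6 Discussion and Perspectives

In the linear model, the economy that motivates DTLR is real at the level of information, and *what* and *when* can be learned in polynomial time. Under LWE, no learner can have both properties for all cause distributions. Side information on the lags, from a physical model or from tracking, can thus be worth an almost $L$-fold longer record, even when the record already determines the lags.

The lower bound is a worst-case statement over cause distributions, and it does not say that solar data are hard. Whether it holds for dense Gaussian features, for $L>D$, or for $\sigma=1$ under standard LWE remains open. It passes to any larger class of problems containing this one. The algorithm, by contrast, relies on independent causes and additive effects, and its constants have not been tuned for practical use. Extending it to autocorrelated causes is the natural next step.

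## Appendix A The Statistical Bound

Two elementary facts are used. First,

$$\tfrac12\min\{1,|\gamma-\gamma'|\}\le\|\Lambda_\gamma-\Lambda_{\gamma'}\|_1\le2\min\{1,|\gamma-\gamma'|\}. \tag{3}$$

The upper bound is immediate. For the lower bound, let $\gamma'<\gamma$. Then $\sum_{i\ge j}(\Lambda_\gamma-\Lambda_{\gamma'})(i)$ is the length of $[\gamma',\gamma]\cap[j-1,j]$, and it suffices to choose the best $j$.

Second, since $e^a\le1+4a$ on $[0,2]$, independent variables $V_i\in[0,2]$ with $\sum_i\mathbb EV_i\le2$ satisfy

$$\mathbb E\exp\Big(\sum_iV_i\Big)\le e^8. \tag{4}$$

### A.1 Proof of Proposition 2.1

The difference of the two responses is

$$\Delta=\hat f\Lambda_{\hat g}-f\Lambda_g=(\hat f-f)\Lambda_{\hat g}+f(\Lambda_{\hat g}-\Lambda_g).$$

By Eq. (3), $\|\Delta\|_2\le|\hat f-f|+2|f|\min\{1,|\hat g-g|\}$.

Conversely, $|\hat f-f|=|\sum_i\Delta_i|\le\|\Delta\|_1$, and hence $|f|\,\|\Lambda_{\hat g}-\Lambda_g\|_1\le2\|\Delta\|_1$. Also $\|\Delta\|_1\le2\|\Delta\|_2$, since $\Delta$ has at most four nonzero entries. So $\mathbb E\|\Delta\|_2^2$ and $\mathcal E$ agree up to constant factors.

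By independence of the causes,

$$\mathbb E(\hat y_s-\bar y_s)^2=\sum_i\operatorname{Var}\Delta_i+\big(\mathbb E[\hat f-f]\big)^2 .$$

The last term is at most $\mathcal E$. Since $\Delta$ vanishes with probability at least $1/2$, the Cauchy–Schwarz inequality gives $\frac12\mathbb E\Delta_i^2\le\operatorname{Var}\Delta_i\le\mathbb E\Delta_i^2$. ∎

### A.2 Proof of Theorem 3.1

For a candidate pair $\pi$, let $\Gamma(\pi)=(\hat y_s-\bar y_s)_{1\le s\le n}$ and $\varphi(\pi)=\mathbb E|\Gamma_1(\pi)|$. Put $A=D\log(nR)$.

The record involves at most $2n$ causes. By Eq. (3), moving each vector of $\pi$ by at most $1/(6nR)$ changes $\Gamma$ by at most $1$ in $\ell_1$ norm, and $\varphi$ by at most $1/n$. Take a net of this mesh with at most $e^{CA}$ elements. With probability at least $0.99$, every $\pi'$ in the net satisfies

$$\langle\xi,\Gamma(\pi')\rangle\le C\sqrt A\,\|\Gamma(\pi')\|_2,\qquad n\varphi(\pi')\le\|\Gamma(\pi')\|_1+C\sqrt{nA},$$

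and moreover $\|\xi\|_\infty\le C\sqrt A$. The first inequality is a Gaussian tail bound given the causes. The second is McDiarmid's inequality, since changing one cause changes $\|\Gamma\|_1$ by at most $4$.

Let $\pi$ fit the record as in the statement, and let $\pi'$ be its neighbour in the net. Then

$$\|\Gamma(\pi)\|_2^2\le2\sigma\langle\xi,\Gamma(\pi)\rangle+1\le C\sigma\sqrt A\,\big(\|\Gamma(\pi)\|_2+1\big).$$

Hence $\|\Gamma(\pi)\|_2\le C\sigma\sqrt A$. It follows that $\|\Gamma(\pi')\|_1\le C\sigma\sqrt{nA}$, and so $\varphi(\pi)\le C\sigma\sqrt{A/n}$.

For any fixed pair, Eq. (4) gives $\mathbb E\Gamma_1^4\le C$. Hölder's inequality then gives $\mathbb E\Gamma_1^2\le C\varphi^{2/3}$. By Proposition 2.1, $\mathcal E(\pi)\le C(\sigma^2A/n)^{1/3}\le\varepsilon$.

If the lags are revealed, take for $\hat{\mathbf w}$ the minimum-norm vector that reproduces them. The residual sum of squares is then a convex quadratic function of $\hat{\mathbf v}$ on the convex set $\{\|\hat{\mathbf v}\|\le R,\ |\langle\hat{\mathbf v},\mathbf x_t\rangle|\le1\text{ for all recorded }t\}$. This set contains $\mathbf v$, so minimizing within $1$ gives the required pair. ∎

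## Appendix B Proof of Theorem 3.2

Write $\iota=\log(nR)$. The hypothesis on $n$ gives $K=O(\iota)$, $m\ge n/(8K)$ and

$$\kappa m\ge C'D\iota/\varepsilon, \tag{5}$$

where $C'$ is as large as desired if the constant of the theorem is large enough. The finitely many failure probabilities below then sum to less than $0.01$.

The batches are independent. The $\mathbf X_t$ are i.i.d. with a law $\nu$ that equals $2\mu(\{0\})\mu\ge\mu$ away from the origin. No error is made at the origin, so it suffices to bound the error under $\nu$.

### B.1 Concentration of windowed sums

Let $\mathcal G$ be generated by the unordered pairs $\{\mathbf x_t,\mathbf x'_t\}$ at all times of all batches. Given $\mathcal G$, the orders within the pairs are independent fair signs, which extend the $\eta_t$. An auxiliary sign is used when the two causes coincide. In each batch,

$$Y=\sum_t\eta_tU_t+\sqrt2\,\sigma\xi,$$

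where $\xi$ is standard Gaussian, $U_t$ is $\mathcal G$-measurable and $\|U_t\|_1\le2$. When $\mathbf X_t\ne0$, one has $U_t(t+i)=u_i(\mathbf X_t)$.

Let $H$ be the maximum of $\sum_t|U_t(s)|$ over all batches and all $1\le s\le m+L$. By Eq. (4), $H\le8+10\log n$ except with probability $n^{-9}$. This $\mathcal G$-measurable event is assumed from now on.

**Lemma B.1.** *There is an absolute constant $C_0\ge1$ for which the following holds. For $t\in T_k$, let $a_t$ be a sequence supported on $t+\{0,\dots,L\}$ and determined by $\mathcal G$ and the earlier batches. Given these, $\sum_t\eta_t\langle a_t,Y\rangle$ has mean $\sum_t\langle a_t,U_t\rangle$. It deviates from this mean by more than $Q(\sum_t\|a_t\|_2^2)^{1/2}$ with probability at most $n^{-10}$.*

*Proof.* The deviation is

$$V=\sum_{t\ne t'}\eta_t\eta_{t'}\langle a_t,U_{t'}\rangle+\sqrt2\,\sigma\sum_t\eta_t\langle a_t,\xi\rangle .$$

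By the Cauchy–Schwarz inequality,

$$\sum_{t'}\langle a_t,U_{t'}\rangle^2\le2\sum_{t'}\sum_sa_t(s)^2|U_{t'}(s)|\le2H\|a_t\|_2^2 .$$

Hence $\mathbb EV^2\le(4H+2\sigma^2)\sum_t\|a_t\|_2^2$.

A multilinear polynomial of degree two in independent signs and standard Gaussians satisfies $\|V\|_{L^p}\le(p-1)\|V\|_{L^2}$ for $p\ge2$, by hypercontractivity (O'Donnell, 2014, Chapters 9 and 11). Markov's inequality with $p=10\log n$ concludes. ∎

The lemma is applied fewer than $n^4$ times below, so all these applications may be assumed to succeed.

### B.2 The size step

Let $t'\in T$ and suppose that $\mathbf x=\mathbf X_{t'}$ satisfies $\mathbf x^\top M_0^{-1}\mathbf x\le\kappa$. Apply Lemma B.1 in batch $0$, with $a_t$ equal to $\mathbf x^\top M_0^{-1}\mathbf X_t$ on $t+\{0,\dots,L\}$. Then $\sum_t\|a_t\|_2^2\le(L+1)\kappa$.

By Eq. (1), the conditional mean of $\hat f_{t'}$ is $f(\mathbf x)-R^{-2}\mathbf x^\top M_0^{-1}\mathbf v$. The bias is at most $\sqrt\kappa$, because $M_0\succeq R^{-2}I$ and $\|\mathbf v\|\le R$. Therefore

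$$|\hat f_{t'}-f(\mathbf X_{t'})|\le\sqrt\kappa+Q\sqrt{(L+1)\kappa}\le\tau. \tag{6}$$

In particular, $f(\mathbf X_t)/\hat f_t\in[\frac34,\frac54]$ for all $t\in G$.

### B.3 The selection step

**Few causes have high leverage.** Let $\mathbf X\sim\nu$ be independent of batch $0$, and let $\ell=\mathbf X^\top M_0^{-1}\mathbf X$. Then

$$\frac{\ell}{1+\ell}=\mathbf X^\top(M_0+\mathbf X\mathbf X^\top)^{-1}\mathbf X .$$

By exchangeability, the right side has mean at most $D/(m+1)$, an argument also used by Cohen et al. (2015). So $\mathbb P(\ell>\kappa)\le2D/(\kappa m)$. By Eq. (5) and Markov's inequality, with probability at least $0.999$, at most a fraction $\varepsilon/100$ of $T$ fails the initial leverage test.

Each removal in the loop multiplies $\det M$ by less than $1-\kappa/K$. Throughout, $R^{-2}I\preceq M\preceq(R^{-2}+mR^2)I$. So there are at most $KD\log(1+mR^4)/\kappa$ removals. By Eq. (5), this is at most a fraction $\varepsilon/100$ of the $Km$ indices in $T$.

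**Each batch represents $M$.** Removing a point can only increase the other leverages. So the final $G$ is the unique largest subset of the initial one in which all leverages are at most $\kappa$. It is therefore equivariant under permutations of $T$. Given batch $0$ and the multiset of the $\mathbf X_t$, $t\in T$, the matrix $M$ is fixed, and each batch is a uniform sample of size $m$ without replacement.

The matrix Chernoff bound of Tropp (2011, Theorem 2.2) has the following consequence. Sample without replacement from a finite family of positive semidefinite $D\times D$ matrices of norm at most $b$. If the sum has mean $I$, then its eigenvalues lie in $[\frac45,\frac65]$, except with probability $2De^{-1/(75b)}$.

Apply this to the matrices

$$M^{-1/2}\Big(\frac{I}{mR^2}+\mathbf 1_{t\in G}\,\mathbf X_t\mathbf X_t^\top\Big)M^{-1/2},\qquad t\in T,$$

whose norms are at most $1/m+\kappa\le2\kappa$. Except with probability $2KDe^{-1/(150\kappa)}\le1/n$, every $k\ge1$ satisfies

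$$\tfrac45M\preceq R^{-2}I+\sum_{t\in G\cap T_k}\mathbf X_t\mathbf X_t^\top\preceq\tfrac65M. \tag{7}$$

Define the symmetric matrices

$$A_k=I-M^{-1/2}\Big(R^{-2}I+\sum_{t\in G\cap T_k}\frac{f(\mathbf X_t)}{\hat f_t}\mathbf X_t\mathbf X_t^\top\Big)M^{-1/2}.$$

By Eqs. (6) and (7), the matrix in parentheses lies between $\frac35M$ and $\frac32M$. Hence $\|A_k\|\le\frac12$. The set $G$, the matrices $M$ and $A_k$, and the events (6) and (7) are all determined by $\mathcal G$ and batch $0$.

### B.4 The lag step

The claim is that, for $0\le k\le K$,

$$|\langle\mathbf w_k-\mathbf w,\mathbf X_t\rangle|\le r_k\qquad\text{for all }t\in G. \tag{8}$$

Put $\tilde{\mathbf X}_t=M^{-1/2}\mathbf X_t$ and $\boldsymbol\omega_k=M^{1/2}(\mathbf w_k-\mathbf w)$. Let $\mathbf N_k$ be $M^{-1/2}\mathbf p_k$ minus its conditional mean given $\mathcal G$ and the earlier batches. This definition does not presume that the windows are correct.

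**Noise.** Let $\mathbf h$ be determined by $\mathcal G$ and batch $0$. Then $\langle\mathbf h,\mathbf N_j\rangle$ is the deviation in Lemma B.1 for

$$a_t(t+i)=\langle\mathbf h,\tilde{\mathbf X}_t\rangle\,\frac{(i-\gamma_t)\mathbf 1_{i\in W_t}}{\hat f_t},\qquad t\in G\cap T_j .$$

Using $|\hat f_t|\ge4\tau$, $r_{j-1}+1\le2r_{j-1}/\tau$ and Eq. (7), one finds $\sum_t\|a_t\|_2^2\le(L+1)r_{j-1}^2\|\mathbf h\|^2/\tau^4$. The lemma and the definition of $\kappa$ give

$$|\langle\mathbf h,\mathbf N_j\rangle|\le\frac{r_{j-1}\|\mathbf h\|}{100\sqrt\kappa}. \tag{9}$$

For $t\in G$ and $0\le j\le k\le K$, let $\mathbf h_{tjk}=A_{j+1}\cdots A_k\tilde{\mathbf X}_t$. Its norm is at most $2^{j-k}\sqrt\kappa$. Apply Eq. (9) to all of these vectors with $j\ge1$.

**Induction.** Eq. (8) holds for $k=0$, since $r_0\ge2n^2\ge L$. Suppose it holds up to $k-1$. In each round $j\le k$, the window $W_t$ then contains the support of $\Lambda_{g(\mathbf X_t)}$. By Eq. (1),

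$$\sum_{i\in W_t}(i-\gamma_t)u_i(\mathbf X_t)=-f(\mathbf X_t)\langle\mathbf w_{j-1}-\mathbf w,\mathbf X_t\rangle .$$

The update therefore reads

$$\boldsymbol\omega_j=A_j\boldsymbol\omega_{j-1}+\mathbf b+\mathbf N_j,\qquad \mathbf b=-R^{-2}M^{-1/2}\mathbf w,\qquad\|\mathbf b\|\le1 .$$

Unrolling this recursion gives

$$\langle\mathbf w_k-\mathbf w,\mathbf X_t\rangle=\langle\mathbf h_{t0k},\boldsymbol\omega_0\rangle+\sum_{j=1}^k\langle\mathbf h_{tjk},\mathbf b+\mathbf N_j\rangle .$$

Here $\|\boldsymbol\omega_0\|\le\sqrt{1+mL^2}\le r_0/2$ and $\sqrt\kappa\le\tau/100\le r_{j-1}/100$. So the absolute value of the right side is at most

$$2^{-k}\frac{r_0}2+\frac1{50}\sum_{j=1}^k2^{j-k}r_{j-1}\le\frac{r_k}2+\frac{4r_k}{50}\le r_k .$$

This proves Eq. (8).

### B.5 New causes

Call $\mathbf x$ *bad* for a pair $(\mathbf v',\mathbf w')$ if $|\langle\mathbf v'-\mathbf v,\mathbf x\rangle|>\tau$, or if both $|f(\mathbf x)|>5\tau$ and $|\langle\mathbf w'-\mathbf w,\mathbf x\rangle|>\tau$.

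Consider an index $t\in T$ that passes the initial leverage test and is not removed in the loop. It satisfies Eq. (6). Either $|\hat f_t|<4\tau$, so that $|f(\mathbf X_t)|<5\tau$, or $t\in G$ and Eq. (8) applies with $r_K=\tau$. In both cases $\mathbf X_t$ is not bad for the output. So at most a fraction $\varepsilon/50$ of $T$ is bad.

Each bad set is the same Boolean combination of four halfspaces and one fixed set. These sets form a class of VC dimension $O(D)$. By uniform convergence, with probability at least $0.999$, the bad set of the output has $\nu$-measure at most $\varepsilon/50+C\sqrt{D/m}\le\varepsilon/10$.

Clipping only reduces errors. The integrand of $\mathcal E$ is thus at most $26\tau^2$ outside the bad set, and at most $5$ on it. Hence $\mathcal E\le0.26\,\varepsilon+0.5\,\varepsilon\le\varepsilon$.

The algorithm performs $O(n)$ matrix inversions and windowed regressions in dimension $D\le n$, so its cost is polynomial. ∎

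## Appendix C Proof of Theorem 3.3

A predictor may discard data, so take $n=\lfloor D^{1-\delta}L\rfloor$. Then $L\le n\le D^2$. For large $D$, one has $B\ge D/(2d)$ and $P\ge2$; moreover $P\to\infty$.

Predictors read real numbers to polynomially many bits. The continuous variables below can be simulated to that precision with exponentially small error in total variation (TV), and this error is ignored.

### C.1 Noise hides diffuse echoes

**Lemma C.1.** *Let $J$ be a finite family of integer times, at most $H$ of which lie in any interval of length $20L$. Let $Z_t$, $t\in J$, be independent random sequences, with $Z_t$ supported in $[t-5L,t+5L]$. Suppose that, for all $s$,*

$$0\le Z_t(s)\le1,\qquad\|Z_t\|_1\le b,\qquad\mathbb EZ_t(s)\le p .$$

*Put $Z=\sum_tZ_t$ and $A=bH/\sigma^2$. On any finite set of coordinates, and for either sign, the laws of $\sigma\xi\pm Z$ and $\sigma\xi$ are within $(e^Ap|J|)^{1/2}$ in TV.*

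*Proof.* Let $Z'$ be an independent copy of $Z$. The second-moment identity for Gaussian mixtures (Ingster and Suslina, 2003) reads

$$1+\chi^2=\mathbb E\exp\big(\langle Z,Z'\rangle/\sigma^2\big).$$

The mass of $Z'$ in $[t-5L,t+5L]$ is at most $bH$. Given $Z'$, the variables $V_t=\langle Z_t,Z'\rangle/\sigma^2$ are therefore independent, lie in $[0,A]$, and have means at most $pA$. By convexity, $\mathbb E[e^{V_t}\mid Z']\le1+pe^A$.

So $1+\chi^2\le e^a$, where $a=e^Ap|J|$. If $a\le1$, the TV distance is at most $\frac12\sqrt{e^a-1}\le\sqrt a$. If $a>1$, there is nothing to prove. ∎

### C.2 One block is computationally invisible

Let $j$ be a uniform block, $I$ a uniform index in $\{1,\dots,d\}$, and $\mathbf z^*$ a uniform point of the cube. The pair $(j,\mathbf z^*)$ defines the new cause $\mathbf x^*$. Let $\mathcal D$ be the record, and let $\mathcal D^{-j}$ be the same record with the responses to the causes of block $j$ omitted from $y$. Consider two views.

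- The *real view* is $(\mathcal D,j,I,\mathbf z^*,\theta_j,\beta_{j,I},b^*)$. Here $b^*\equiv\langle\boldsymbol\beta_j,\mathbf z^*\rangle+e^*\pmod1$, where the error $e^*$, constructed below, satisfies $|e^*|\le D^{-10}$.
- The *ideal view* is $(\mathcal D^{-j},j,I,\mathbf z^*,\theta_j,\beta_{j,I},b^*)$, with $b^*$ independent and uniform modulo $1$.

In the ideal view, the last three entries are uniform and independent of the first four.

**Proposition C.2.** *Under LWE, polynomial-size tests distinguish the two views with advantage at most $\alpha=O(D^{-\delta/4})$.*

*Proof.* The reduction receives samples in dimension $k=d-1$, which are either LWE samples or uniform. The exponent $r$ is chosen so that $(k^2+k+1)/q\le D^{-10}$. This is possible because $D$ is polynomial in $k$.

The reduction draws $j$, $I$, $\theta_j$, $\beta_{j,I}$ and the parameters of all other blocks. The unknown LWE secret plays the role of the other coordinates of $\boldsymbol\beta_j$.

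*Step 1: continuous samples.* Add an independent uniform variable of $[0,1)$ to each entry of a sample, and divide by $q$. Insert a uniform coordinate $a_I\in[0,1)$ at position $I$, and add $\beta_{j,I}a_I$ to the last entry. Reduce all entries modulo $1$ into $[-\frac12,\frac12)$.

This gives a pair $(\mathbf a,b)$ with $\mathbf a$ uniform in the cube. In the LWE case,

$$\langle\boldsymbol\beta_j,\mathbf a\rangle+e=b+\ell_0,\qquad|e|\le D^{-10},\quad\ell_0\in\mathbb Z,\quad|\ell_0|\le d. \tag{10}$$

In the uniform case, $b$ is uniform and independent of $\mathbf a$. One such pair is set aside as $(\mathbf z^*,b^*)$.

*Step 2: a hidden period.* Draw the block, if any, of each recorded cause. Let $J$ be the set of times assigned to block $j$. All other causes and their responses are generated according to the model.

For each $t\in J$, draw $\lambda_t$ uniformly in $[1,1+1/d]$. Take new pairs $(\mathbf a,b)$ until $\lambda_t\mathbf a$ lies in the cube, and set $\mathbf z_t=\lambda_t\mathbf a$ and $b_t=b$. Each attempt succeeds with probability $\lambda_t^{-d}\ge\exp(-1)$. So $D$ attempts per cause suffice, except with exponentially small probability.

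Given $\lambda_t$, the point $\mathbf z_t$ is uniform in the cube. Hence the cause has the right law and *is independent of $\lambda_t$*.

*Step 3: the comb.* For each $t\in J$, add to the effect series the sequence

$$\theta_j\sum_{\ell=-d}^d\Lambda_{t+L/2+P\lambda_t(b_t+\ell)}. \tag{11}$$

Finally, add the Gaussian noise. The pulses of a comb are at least $2$ apart. Up to its sign, the comb thus has entries in $[0,1]$, mass at most $3d$, and support in $[t-5L,t+5L]$.

*Step 4: the LWE case.* Let $s_t=t+L/2+P\langle\boldsymbol\beta_j,\mathbf z_t\rangle$ be the true arrival time. By Eq. (10), pulse $\ell$ is centred at

$$s_t+P\lambda_t(\ell-\ell_0)+P\lambda_te .$$

By Eq. (3), dropping the last term from all pulses changes the mean of $y$ by $O(ndPD^{-10})=O(D^{-7})$ in $\ell_1$ norm. It therefore changes the law of the view by $O(D^{-7})$ in TV. After this change, the effect series is the true one plus $\theta_j\sum_{t\in J}Z_t$, where $Z_t$ collects the pulses with $\ell\ne\ell_0$.

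Condition on all causes and parameters, and on $(j,I,\mathbf z^*,b^*)$. The $Z_t$ are then independent, and each $\lambda_t$ is still uniform. Although $\ell_0$ depends on $\lambda_t$, one always has

$$Z_t\le\sum_{0<|i|\le2d}\Lambda_{s_t+P\lambda_ti}.$$

Each centre on the right has density at most $d/P$, and $\int\Lambda_\gamma(s)\,d\gamma=1$. Hence

$$\mathbb EZ_t(s)\le p:=4d^2/P=4d^3/L .$$

Each time belongs to $J$ independently, with probability $1/(2B)\le d/D$. Since $L\le D$, an interval of length $20L$ contains at most $21d$ such times on average. By a Chernoff bound, none contains more than $H=d^2$, except with probability $D^{-\omega(1)}$. For large $D$, Lemma C.1 then applies with $A=3d^3/\sigma^2\le1$.

Also $\mathbb E|J|\le2nd/D\le2dLD^{-\delta}$. By Jensen's inequality, the simulated view is within

$$O\Big(\sqrt{p\,\mathbb E|J|}\Big)+O(D^{-7})=O(d^2D^{-\delta/2})=O(D^{-\delta/4})$$

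of the real view in TV.

*Step 5: the uniform case.* Now let $Z_t$ be the whole comb of Eq. (11), without its sign. Since $b_t$ is uniform and independent of $(\mathbf z_t,\lambda_t)$, each centre has density at most $1/P$ under the same conditioning. So again $\mathbb EZ_t(s)\le p$. The same calculation puts the simulated view within $O(D^{-\delta/4})$ of the ideal view.

The reduction has size polynomial in $k$. By the LWE assumption, its two outputs can be distinguished only with advantage $D^{-\omega(1)}$. ∎

### C.3 Consequences for prediction

The random tape of a predictor is treated as part of the record. By Proposition C.2, an efficiently computable statistic with values in $[-1,1]$ and mean zero in the ideal view has mean at most $2\alpha$ in the real view.

**What.** Clip $\hat f$ to $[-1,1]$, which can only reduce its error. The statistic $\theta_j\hat f(\mathbf x^*)$ has ideal mean zero. Hence $\mathbb E(\hat f(\mathbf x^*)-\theta_j)^2\ge1-4\alpha$, which is part 1.

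**When.** Clip $\hat g$ to $[0,L]$, and put $h=(\hat g(\mathbf x^*)-L/2)/P$, so that $|h|\le d/2$. The statistic $4hz^*_I\beta_{j,I}/d$ lies in $[-1,1]$ and has ideal mean zero. Averaging over $I$ gives $\mathbb E[h\langle\boldsymbol\beta_j,\mathbf z^*\rangle]\le d^2\alpha/2$. Since $\mathbb E\langle\boldsymbol\beta_j,\mathbf z^*\rangle^2=d/12$,

$$\mathbb E\big(h-\langle\boldsymbol\beta_j,\mathbf z^*\rangle\big)^2\ge\frac d{12}(1-12d\alpha).$$

As $d\alpha=O(D^{-\delta/8})$, multiplying by $P^2$ gives part 2.

**Forecast.** The argument turns any skilful forecast into a short list of candidate lags, which is then checked against $b^*$.

Write the new window as $\mathbf x^{(0)},\dots,\mathbf x^{(L)}$, so that $\bar y=\sum_iu_i(\mathbf x^{(i)})$. Since $\frac12\le\|\Lambda_\gamma\|_2^2\le1$, the variance calculation of Appendix A.1 gives $\frac18\le\mathbb E\bar y^2\le1$.

Clip $F$ to $[-L-1,L+1]$. One may assume $\mathbb E(F-\bar y)^2\le\mathbb E\bar y^2$, and then $\mathbb EF^2\le4$. It suffices to show that $\mathbb E[F\bar y]\le o(1)$. Define

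$$h_i(\mathbf x)=\mathbb E[F\mid\mathcal D,\mathbf x^{(i)}=\mathbf x]-\mathbb E[F\mid\mathcal D],\qquad 0\le i\le L .$$

Given $\mathcal D$, the variables $h_i(\mathbf x^{(i)})$ are projections of $F$ onto mutually orthogonal subspaces. Hence $\sum_i\mathbb Eh_i(\mathbf x^{(i)})^2\le4$, and so $\mathbb E\|h(\mathbf x^*)\|_2^2\le8$.

Let $\bar f=\sum_{j'}\theta_{j'}/(2B)$ be the mean of $f$ under $\mu$. Then

$$\mathbb E[F\bar y]=\mathbb E\big[\mathbb E[F\mid\mathcal D]\,\bar f\big]+\tfrac12\,\mathbb E\langle h(\mathbf x^*),u(\mathbf x^*)\rangle .$$

The first term is at most $B^{-1/2}$, since $\mathbb E\bar f^2=1/(4B)$.

Fix $\tau>0$. Let $\Omega$ be the event that some $i$ satisfies both $|h_i(\mathbf x^*)|\ge\tau$ and $|i-g(\mathbf x^*)|<1$. Then $|\langle h(\mathbf x^*),u(\mathbf x^*)\rangle|\le\tau+\|h(\mathbf x^*)\|_2\mathbf 1_\Omega$, and therefore

$$\mathbb E[F\bar y]\le B^{-1/2}+\tau+\sqrt{2\,\mathbb P(\Omega)}. \tag{12}$$

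Consider the following test.

1. Estimate every $h_i(\mathbf x^*)$ within $\tau/4$, by running $F$ on windows sampled from $\mu$. Polynomially many runs make the failure probability $o(1)$.
2. List the indices whose estimate has absolute value at least $3\tau/4$.
3. Accept if the list has at most $\sqrt P$ elements, and one of them has $(i-L/2)/P$ within $2/P$ of $b^*$ modulo $1$.

In the ideal view, $b^*$ is uniform and independent of the list. So the test accepts with probability at most $4/\sqrt P$.

In the real view, accurate estimates give a list of size at most $4\|h(\mathbf x^*)\|_2^2/\tau^2$. This exceeds $\sqrt P$ with probability at most $32/(\tau^2\sqrt P)$. When it does not, the event $\Omega$ forces acceptance, because $|e^*|\le1/P$. By Proposition C.2,

$$\mathbb P(\Omega)\le\frac{4+32\tau^{-2}}{\sqrt P}+\alpha+o(1)\longrightarrow0 .$$

Since $\tau$ was arbitrary, Eq. (12) proves part 3. ∎

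### C.4 Two variants

**Constant noise.** Suppose that the LWE assumption also holds in dimension $d$ for uniformly random secrets with $k_0=\lceil\sqrt{\log d}\,\rceil$ entries $\pm1$ and all other entries zero. This analogue of the sparse noisy parity assumption is not claimed to follow from lattice hardness. Draw the $\boldsymbol\beta_j$ from this law. Then parts 1 and 3 hold with $\sigma=1$, for $D^\delta\le L\le D^{1-\delta}$.

To see this, omit the coordinate $I$ from the reduction, since those two parts do not use it. In Eq. (10) one now has $|\ell_0|\le k_0$, so combs of mass at most $3k_0$ suffice. For large $D$, an interval of length $20L$ contains on average at most $21dD^{-\delta}\le D^{-\delta/2}$ times of $J$. So $H=\lceil10/\delta\rceil$ is valid except with probability $O(D^{-3})$. Lemma C.1 applies with $e^A=e^{3k_0H}=D^{o(1)}$. This gives $\alpha\le D^{-\delta/4+o(1)}$, and the rest of the proof is unchanged.

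**Several causes per step.** Return to the standard assumption and the parameters of Theorem 3.3. Let $\rho\le D/L$ independent causes be emitted at each step, with their responses added. Then parts 1 and 2 hold whenever $n\rho\le D^{1-\delta}L$.

To see this, take $n=\lfloor D^{1-\delta}L/\rho\rfloor\ge L$ and allow repeated times in $J$. The bounds on $H$ and $\mathbb E|J|$ in Step 4 are unchanged, and so is the rest of the proof. The variance of $\bar y_s$ is now at least $\rho/8$. When $\rho\gg D^\delta$, the problem is therefore hard although measurement noise is a vanishing share of the variance of the observed series.
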